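\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\bins}{\mathsf{bins}}
\newcommand{\Pack}{\textsc{Pack}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\past}{\mathrm{past}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avg}{avg}

\title{Guaranteeing MMS for All but the Last Agent\\
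When Allocating Chores to Online Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation of indivisible chores is $\alpha$-AMMS if one agent bears at most $\alpha$ times her maximin share (MMS) and every other agent bears at most her MMS.
We study this notion when $n$ agents with additive costs arrive one at a time, and each must receive her bundle before anything is known about the later ones.
For cost functions fixed in advance and any failure probability $p\in[e^{-n},1/n]$, we show that the best ratio achievable by a randomized algorithm is $\alpha=\Theta(\sqrt{n\log(1/p)})$.
Our algorithm runs in polynomial time for rational costs, respects the MMS of the first $n-1$ agents in every outcome, and never reads the costs of the last agent.
For $p=1/n$ its ratio is $O(\sqrt{n\log n})$, which improves on the recent $\tilde O(n^{2/3})$ bound obtained with all costs known.
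In the same model, the largest $d$ for which every agent can be guaranteed her $1$-out-of-$d$ MMS with probability $1-1/n$ is $n-\Theta(\sqrt{n\log n})$.
\end{abstract}

\section{Introduction}

The maximin share (MMS) of Budish~\cite{Budish} is a standard benchmark for dividing indivisible items.
We consider a set $M$ of $m$ chores and $n$ agents with additive cost functions.
The MMS of an agent is the smallest number $\tau$ such that she can split $M$ into $n$ bundles of cost at most $\tau$ each.
Some instances have no allocation that keeps every agent within her MMS~\cite{ARSW}, so the benchmark has to be relaxed.

\paragraph{All-but-One MMS.}
Qiu, Wu, Zhang and Zhou~\cite{QWZZ} proposed to place the whole relaxation on a single agent.
In an $\alpha$-AMMS allocation this agent bears at most $\alpha$ times her MMS, while the other $n-1$ keep the exact guarantee.
They obtained $\alpha=9/8$ for $n=3$, $\alpha=4/3$ for $n=4$, and $\alpha=(n+1)^2/(4n)$ for $n\ge5$.
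Lin, Wu and Zhou~\cite{LWZ} recently lowered the general bound to $\tilde O(n^{2/3})$.

\medskip
The general algorithm of~\cite{QWZZ} is a sequence of \emph{valid reductions}.
In each of them, some agents leave for good with bundles within their MMS, and the exceptional agent takes what is left at the end.
This resembles a dispatcher who hands out jobs to workers as they report for duty and does the rest herself.
There is one important difference.
A valid reduction is found in the MMS-feasibility graph of all remaining agents, so nobody can leave until everybody has been consulted.
The dispatcher knows nothing about the workers who have yet to come.
This leads to the following question.
\begin{center}
\textit{Can the reductions be made without consulting the agents who remain,\\
and what does this cost the exceptional agent?}
\end{center}

\subsection{Our Results}

We answer the question up to a constant factor for algorithms that succeed with high probability.
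The algorithm knows $M$ and $n$, learns the costs of an agent when she arrives, and must fix her bundle at once.
The cost functions are additive and are fixed before the algorithm tosses its coins.
We assume nothing about the number of chores, the number of agent types, or the agents' rankings of the chores.

\smallskip\noindent
{\bf Result 1} (Theorem~\ref{thm:upper}){\bf.}
{\em For $e^{-n}\le p\le 1/n$, there is a randomized online algorithm that always keeps the first $n-1$ agents within their MMS and returns an $O(\sqrt{n\log(1/p)})$-AMMS allocation with probability at least $1-p$.
For rational costs it runs in polynomial time.}

\smallskip\noindent
{\bf Result 2} (Theorem~\ref{thm:lower}){\bf.}
{\em For large $n$ and $e^{-n}\le p\le 1/n$, any online algorithm that returns an $\alpha$-AMMS allocation with probability at least $1-p$ has $\alpha\ge\frac1{16}\sqrt{n\ln(1/p)}$, even if it may choose the exceptional agent.}

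\smallskip
Thus a linear ratio, as in~\cite{QWZZ}, is unavoidable for an online algorithm that never fails, and a failure probability of $1/n$ brings it down to $\Theta(\sqrt{n\log n})$.
The same method can remove the exception, at the price of computing the shares with slightly fewer bundles.

\smallskip\noindent
{\bf Result 3} (Theorem~\ref{thm:ordinal}){\bf.}
{\em For large $n$, the largest $d\le n$ for which an online algorithm can return a $1$-out-of-$d$ MMS allocation with probability at least $1-1/n$ is $n-\Theta(\sqrt{n\log n})$.}

\smallskip
The main tool is a \emph{blind reduction}.
It serves a batch of agents, and with high probability any fixed additive measure of the remaining chores shrinks almost in proportion, up to an error of square-root order.
Giving each agent a random bundle of her own partition does not achieve this, since one such bundle may contain all the chores that are costly to some later agent.

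We therefore replace each bundle by a \emph{pattern}, which asks for one chore from each of several large sets.
Patterns are chosen by a multiple-choice version of the self-balancing walk of Alweiss, Liu and Sawhney~\cite{ALS}.
The requests are then filled by weighted sampling, in the spirit of the online matching algorithm of Cohen and Wajc~\cite{CW}.
For sets of size $K$, online matching in general loses a fraction $\Omega(1/\sqrt K)$~\cite{CW}, which would limit our approach to a ratio of about $n^{2/3}$.
We show that the loss is only $O(1/K)$ as long as every chore is lightly requested, and we keep the requests light by repacking the remaining chores after each batch.

\subsection{Related Works}

\paragraph{Offline Allocations.}
For chores, $13/11$-MMS allocations always exist~\cite{HS}, and the ratio tends to $1$ as $n$ grows~\cite{LLTWZ}.
Ordinal approximation for chores was studied by Hosseini, Searns and Segal-Halevi~\cite{HSS}.
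The closest work to ours is~\cite{LWZ}, which obtains $\tilde O(n^{2/3})$-AMMS and $1$-out-of-$(n-\tilde O(n^{2/3}))$ MMS.
Their AMMS ratio is the best that we have seen stated.
Results 1 and 3 improve both rates while working online, although they do not provide the ex-ante proportionality of~\cite{LWZ}.

For goods, Ezra and Garbuz~\cite{EG} obtain $1$-out-of-$(n+O(\sqrt{n\log n}))$ MMS offline, and Feige and Grinberg obtain $1$-out-of-$(n+O(\log^2n))$ MMS (see the account in~\cite[Section~2.3]{Farhat}).
In view of the latter, we do not expect our rates to be optimal offline.
The arguments of~\cite{EG,LWZ} first reduce to instances in which all agents rank the items alike, and then coordinate the choices of all agents.
Neither step is available in our model.

\paragraph{Online Agents.}
Kulkarni, Mehta and Shahkar~\cite{KMS} and Chawla et al.~\cite{CHKMS} study approximate MMS for goods when agents arrive online.
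For chores, Li, Lin, Miao and Wu~\cite{LLMW} prove deterministic lower bounds that are linear in $n$ in the worst case, and Li, Wang and Wu~\cite{LWW} study the expected ratio of randomized algorithms.
These works aim at one approximation ratio for all agents.
We are not aware of earlier work on AMMS with online agents.

\section{Preliminary}

Write $[k]=\{1,\dots,k\}$.
Each agent $i\in[n]$, where $n\ge2$, has a nonnegative additive cost function $c_i$ on $M$.
We identify additive functions with vectors, so that $u(S)=\sum_{e\in S}u(e)$, and $\one_S$ denotes the indicator vector of $S$.

\begin{definition}[MMS and AMMS]
Let $\MMS_i(M,d)$ be the minimum of $\max_j c_i(P_j)$ over all partitions $(P_1,\dots,P_d)$ of $M$, and let $\MMS_i=\MMS_i(M,n)$.
An allocation is a partition $(X_1,\dots,X_n)$ of $M$.
It is $1$-out-of-$d$ MMS if $c_i(X_i)\le\MMS_i(M,d)$ for all $i$.
For $\alpha\ge1$, it is $\alpha$-AMMS if some agent $i$ has $c_i(X_i)\le\alpha\cdot\MMS_i$ and every $j\ne i$ has $c_j(X_j)\le\MMS_j$.
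\end{definition}

An \emph{online algorithm} knows $M$ and $n$.
For $i=1,\dots,n$, it learns $c_i$ and irrevocably chooses $X_i$, and $X_n$ must consist of all remaining chores.
A probabilistic guarantee must hold for every fixed instance.
In statements about running time, a draw from an explicitly given rational distribution counts as one step.

We use two known results.
For items with sizes in $(0,1]$, a \emph{configuration} is a multiset of items of total size at most $1$.
Let $\LP$ be the least total weight of a fractional cover of the items by configurations.
By duality, $\LP$ is the maximum of $\sum_e z(e)$ over all $z\ge0$ that give each configuration total value at most $1$.
Items of size zero are ignored, as they can be put in any bin.

\begin{fact}[Karmarkar and Karp~\cite{KK}; see also~\cite{HR}]\label{fact:KK}
There are a constant $\kappa$ and a deterministic polynomial-time algorithm, which we call \Pack, that packs any instance into at most $\LP+\kappa\ln^2(\LP+2)$ unit bins.
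\end{fact}

\begin{fact}[Freedman~\cite{Freedman}]\label{fact:freedman}
Let $\Delta_1,\dots,\Delta_T$ be martingale differences such that $|\Delta_t|\le a$ and $\sum_t\E[\Delta_t^2\mid\past]\le v$ always hold.
For every $\Lambda>0$,
\[
\Pr\Big[\big|\textstyle\sum_t\Delta_t\big|>\sqrt{2v\Lambda}+\tfrac23a\Lambda\Big]\le2e^{-\Lambda}.
\]
\end{fact}

The next observation lets us avoid computing maximin shares.
Put $b_0(d)=\lceil d+\kappa\ln^2(d+2)\rceil$.

\begin{observation}\label{obs:capacity}
If $c_i\ne0$, there is a capacity $0<\tau_i\le\MMS_i(M,d)$ at which \Pack\ packs $M$ into at most $b_0(d)$ bins.
For rational costs it can be found in polynomial time.
\end{observation}
\begin{proof}
Call a positive capacity successful if no chore exceeds it and \Pack\ uses at most $b_0(d)$ bins.
By Fact~\ref{fact:KK}, every capacity of at least $\MMS_i(M,d)$ is successful.
For rational costs, scale to integers and regard $0$ as unsuccessful.
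Binary search between $0$ and $c_i(M)$ finds a successful integer $\tau_i$ such that $\tau_i-1$ is unsuccessful.
Then $\tau_i-1<\MMS_i(M,d)$, and so $\tau_i\le\MMS_i(M,d)$.
\end{proof}

When agent $i$ arrives, we apply the observation and scale $c_i$ so that $\tau_i=1$; a zero cost function is left as it is.
We take $d=n$ except in Section~\ref{sec:ordinal}.
A bundle of scaled cost at most $\alpha$ is then within $\alpha$ times the agent's share.
Let $\bins_i(R)$ be the number of unit bins that \Pack\ uses for $R\subseteq M$ under $c_i$.
Clearly $c_i(R)\le\bins_i(R)$.

\begin{definition}[Valid Remainder]
The set $R$ of unallocated chores is \emph{$b$-valid} if $\bins_i(R)\le b$ for every agent $i$ who has yet to arrive.
\end{definition}

This notion takes the place of the reduced instances of~\cite{QWZZ}, which bound only the total cost $c_i(R)$.
Initially $M$ is $b_0(n)$-valid.

\section{\texorpdfstring{$O(\sqrt{n\log(1/p)})$}{O(sqrt(n log(1/p)))}-AMMS for Online Agents}

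\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that for all $n\ge2$ and $e^{-n}\le p\le1/n$, some online algorithm has the following properties on every instance with additive costs.
Every agent $i<n$ has $c_i(X_i)\le\MMS_i$ in every outcome, and with probability at least $1-p$,
\[
c_n(X_n)\le C\sqrt{n\ln(1/p)}\cdot\MMS_n .
\]
The algorithm does not read $c_n$, and it runs in polynomial time for rational costs.
\end{theorem}

Giving all chores to agent $n$ is $n$-AMMS, so we may assume that $n$ is large.
Let $\Lambda=\lceil10\ln(1/p)\rceil$, and let $C_0$ be a sufficiently large absolute constant.
The algorithm works in phases.
A phase has an integer parameter $b\ge C_0\Lambda$, from which we define
\[
K=\lceil\sqrt{b\Lambda}\,\rceil,\qquad \eps=K/b,\qquad \ell=\lfloor b/100\rfloor,\qquad \theta=1-\ell/b+81\eps .
\]
We will often use
\begin{equation}\label{eq:params}
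1/K\le\Lambda/K\le\eps\le2/\sqrt{C_0}.
\end{equation}
In particular, $\eps$ is smaller than any absolute constant that we need.
A phase serves the next $\ell$ agents by the procedure Blind-Reduction (Algorithm~\ref{alg:blind}), which may abort.
The following lemma is proved in Section~\ref{sec:blind}.

\begin{lemma}\label{lem:blind}
Blind-Reduction$(R,b)$ only assigns bundles of cost at most $1$ to their recipients.
Suppose that $b\ge C_0\Lambda$, that $R$ is $b$-valid, and that more than $\ell$ agents have yet to arrive.
For each fixed $u\in[0,1]^R$, with probability at least $1-5b^2e^{-\Lambda}$ the procedure does not abort and leaves a set $R'$ with
\[
u(R')\le\theta\cdot u(R)+5K .
\]
\end{lemma}

The procedure does not know $u$.
We can therefore apply the lemma to vectors defined by agents who come later.

\begin{lemma}\label{lem:valid}
There is an absolute integer constant $C_1$, independent of $C_0$, such that under the assumptions of Lemma~\ref{lem:blind}, with probability at least $1-5nb^4e^{-\Lambda}$ the procedure does not abort and $R'$ is $(b-\ell+C_1K)$-valid.
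\end{lemma}
\begin{proof}
Fix an agent $i$ who arrives after the phase.
Let $L=\{e_1,\dots,e_s\}$ be the chores of $R$ that cost her more than $\eps$, in non-increasing order of cost.
Since $c_i(R)\le b$, we have $s+1\le b/\eps+1\le b^2$.
Apply Lemma~\ref{lem:blind} to $c_i$ and to the indicator vectors of the $s$ prefixes of $L$.
A union bound over these vectors and over all agents gives the stated probability.
Assume from now on that all the resulting inequalities hold.

Let $z$ be an optimal dual solution for the items $L'=L\cap R'$.
For $e\in L$, put
\[
\hat z(e)=\max\{z(e'):e'\in L',\ c_i(e')\le c_i(e)\},
\]
where $\max\emptyset=0$.
Then $1\ge\hat z(e_1)\ge\dots\ge\hat z(e_s)\ge0$, and $\hat z\ge z$ on $L'$.
In a unit bin of chores from $L$, replacing each chore by its maximizer, if it has one, gives a configuration.
As $L$ fits into $b$ bins, we get $\hat z(L)\le b$.
The vector $\hat z$ is a nonnegative combination of prefix indicators with total coefficient at most $1$.
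Hence
\[
\LP(L')=z(L')\le\hat z(L')\le\theta b+5K=b-\ell+86K .
\]
By Fact~\ref{fact:KK} and $\ln^2b=O(K)$, the set $L'$ fits into $b-\ell+O(K)$ bins.

Add the other chores of $R'$ one by one, opening a bin only when necessary.
If a bin is opened, then in the end all bins but one have cost above $1-\eps$.
Since $c_i(R')\le b-\ell+86K$, there are at most $(b-\ell+86K)/(1-\eps)+1$ bins.
In both cases $R'$ fits into $b-\ell+O(K)$ bins.
A second application of Fact~\ref{fact:KK} gives $\bins_i(R')\le b-\ell+O(K)$.
\end{proof}

\begin{algorithm}[htbp]
\caption{Online-AMMS$(M,n,p)$}\label{alg:main}
$R\gets M$; $b\gets b_0(n)$; $n'\gets n$\;
\While{$b\ge C_0\Lambda$ and $n'>\lfloor b/100\rfloor$}{
  Compute $K$ and $\ell$ from $b$\;
  Run Blind-Reduction$(R,b)$ and delete the allocated chores from $R$\;
  \lIf{it aborted}{leave the loop}
  $b\gets b-\ell+C_1K$; $n'\gets n'-\ell$\;
}
Give $\emptyset$ to every unserved agent $i<n$, and give $R$ to agent $n$\;
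\KwOut{An allocation $(X_1,\dots,X_n)$.}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We run Algorithm~\ref{alg:main}.
By Lemma~\ref{lem:blind}, every agent $i<n$ has cost at most $1$.
For $C_0$ large enough, \eqref{eq:params} gives $b-\ell+C_1K\le0.995\,b$.
So $b$ decreases geometrically from $b_0(n)\le2n$, and the values of $K$ over all phases sum to $O(\sqrt{n\Lambda})$.
A phase increases $b-n'$ by $C_1K$, so throughout the execution
\begin{equation}\label{eq:gap}
b-n'\le b_0(n)-n+O(\sqrt{n\Lambda})=O(\sqrt{n\Lambda}).
\end{equation}

Apply Lemma~\ref{lem:valid} to each phase, conditioned on the history before it.
There are at most $n$ phases.
Except with probability $5n^2(2n)^4p^{10}\le p/2$, no phase aborts and the final set $R$ is $b$-valid for the final $b$.
In that case $c_n(X_n)\le b$.
If the loop ended with $b<C_0\Lambda$, then $b=O(\sqrt{n\Lambda})$ because $\Lambda=O(n)$.
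Otherwise $n'\le b/100$, and \eqref{eq:gap} gives the same bound.
The running time of a phase is discussed at the end of Section~\ref{sec:blind}.
\end{proof}

\section{The Blind Reduction}\label{sec:blind}

In this section we fix a phase and prove Lemma~\ref{lem:blind}.
The letter $R$ always denotes the set of chores that were unallocated at the \emph{start} of the phase.
For each arriving agent we build a menu of patterns, choose one pattern, and turn it into a bundle.
We analyze the three steps in this order.

\subsection{Building a Menu}

A \emph{slot} is a set of at least $K$ elements, each of which is a chore of $R$ or a dummy of cost zero.
Its \emph{price} for an agent is the largest cost of an element in it.
A \emph{pattern} is a list of slots of total price at most $1$, in which a slot may be repeated.
Taking at most one element for each slot of a pattern gives a bundle of cost at most $1$.
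The \emph{load} that a list of slots puts on $e$ is the sum of $1/|G|$ over the slots $G$ in the list that contain $e$.

The construction below uses grouping from bin packing~\cite{FL,KK} for large chores, and the slots of Shmoys and Tardos~\cite{ST} for small ones.
Related devices appear in~\cite{EG,LWZ}.
What we need in addition is the Euclidean bound in (i) and the surplus in (ii).
Let $B=b+810K$, so that $B\le 2b$.

\begin{lemma}\label{lem:menu}
Suppose that $R$ is packed into $b$ unit bins under a cost function $c$.
Let $D=\{e\in R:c(e)\le\eps\}$ and $W=c(D)+K$.
We can construct patterns indexed by $\omega\in[B]$ whose load vectors on $R$ have the form $v_\omega=f_\omega+s_\omega\one_D$, where
\begin{enumerate}
\item[(i)] $f_\omega\ge0$, \ $\sum_\omega f_\omega=\one_{R\setminus D}$, \ and $\|f_\omega\|_2\le1/(10\sqrt\Lambda)$;
\item[(ii)] $0\le s_\omega\le1/W$ \ and \ $1+K/(2W)\le\sum_\omega s_\omega\le5$;
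\item[(iii)] $\|v_\omega\|_\infty\le1/\sqrt{K\Lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Large chores.}
For $k\ge0$, class $k$ consists of the chores of $R\setminus D$ with cost in $(2^{-k-1},2^{-k}]$.
A nonempty class has $2^k<1/\eps$.
Sort it by non-increasing cost and cut it into consecutive groups of size $g_k=K+400\Lambda4^k$, padding the last group with dummies.

We create one pattern for each bin.
For each large chore in the bin that is not in the last group of its class, the pattern gets the next group as a slot.
The price of this slot is at most the cost of the chore.
For each nonempty class we also create $\lceil g_k/2^k\rceil$ patterns that together contain $g_k$ copies of its first group, with at most $2^k$ copies in each.
By \eqref{eq:params}, the number of these extra patterns is at most
\[
\sum_{k:\,2^k<1/\eps}\big(K2^{-k}+401\Lambda2^k\big)\le2K+802\Lambda/\eps\le804K .
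\]

Let $f_\omega$ be the load of the slots introduced so far.
Each group of class $k$ occurs exactly $g_k$ times, so $\sum_\omega f_\omega=\one_{R\setminus D}$.
Fix a pattern.
If it contains $a$ copies of a group $G$ of class $k$, put $x_G=a2^{-k-1}$.
The price bound gives $\sum_Gx_G\le1$.
The group $G$ contributes at most $a^2/g_k\le x_G^2/(100\Lambda)$ to $\|f_\omega\|_2^2$, which proves (i).
Moreover, $g_k\ge40\cdot2^k\sqrt{K\Lambda}$, so the load on its chores is $a/g_k\le2^{k+1}/g_k\le1/\sqrt{K\Lambda}$.

\emph{Small chores.}
For the pattern of a bin, let $r_\omega$ be the cost of the chores of $D$ in that bin.
Create $5K$ more patterns, initially empty, with $r_\omega=1$.
For each of these $b+5K$ patterns with $r_\omega\ge2\eps$, let $q=\lceil W/(r_\omega-\eps)\rceil\ge K$.
Sort $D$ by non-increasing cost, cut it into consecutive blocks of size $q$, pad the last block, and add every block to the pattern as a slot.
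The first block has price at most $\eps$.
Every later block has price at most the average cost in the block before it.
The added price is thus at most $\eps+c(D)/q\le r_\omega$, and the total price stays at most $1$.

Set $s_\omega=1/q$ for these patterns and $s_\omega=0$ for all others, and add empty patterns until there are $B$ in total.
Each of the $b+5K$ patterns above satisfies $(r_\omega-2\eps)/(W+1)\le s_\omega\le r_\omega/W$.
Summing, and using $b\eps=K$, we obtain
\[
5\ge\frac{c(D)+5K}{W}\ge\sum_\omega s_\omega\ge\frac{c(D)+3K-10\eps K}{W+1}\ge\frac{W+1+K}{W+1}\ge1+\frac K{2W}.
\]
This proves (ii).
Finally, $f_\omega$ vanishes on $D$ and $s_\omega\le1/K\le1/\sqrt{K\Lambda}$, which completes (iii).
\end{proof}

\subsection{Choosing a Pattern}

We write $\avg$ for the uniform average over $\omega\in[B]$.
Let $\phi_1,\dots,\phi_\ell:[B]\to\bR^R$ be fixed maps, revealed one at a time, with $\avg\phi_t=0$ and $\|\phi_t(\omega)\|_2\le\eta:=1/(5\sqrt\Lambda)$.
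The \emph{balancing walk} starts at $w_0=0$.
At step $t$, it aborts if $|\ip{w_{t-1}}{\phi_t(\omega)}|>1$ for some $\omega$.
Otherwise it draws $\omega_t$ and moves according to
\begin{equation}\label{eq:walk}
\Pr[\omega_t=\omega\mid\past]=\frac{1-\ip{w_{t-1}}{\phi_t(\omega)}}{B},\qquad w_t=w_{t-1}+\phi_t(\omega_t).
\end{equation}
With two opposite vectors as the choices, this is the walk of~\cite{ALS}.
We will balance only the large chores, but the bias in \eqref{eq:walk} also affects the small ones.
The next lemma therefore covers additional functions $h_t$ that the walk does not see.

\begin{lemma}\label{lem:walk}
Fix $T\le\ell$, a vector $u\in\bR^R$, and functions $h_1,\dots,h_T:[B]\to[-H,H]$ with $\avg h_t=0$.
Let $\sigma^2=\|u\|_2^2+\sum_t\avg(h_t^2)$.
The probability that the walk completes $T$ steps and
\[
\Big|\ip u{w_T}+\sum_{t\le T}h_t(\omega_t)\Big|>5\sigma\sqrt\Lambda+2H\Lambda
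\]
is at most $2e^{-\Lambda}$.
Moreover, the walk aborts with probability at most $2\ell Be^{-\Lambda}$.
\end{lemma}
\begin{proof}
Starting from $u_T=u$, define backwards the deterministic quantities
\[
\xi_t(\omega)=\ip{u_t}{\phi_t(\omega)}+h_t(\omega),\qquad u_{t-1}=u_t-\avg(\xi_t\phi_t).
\]
By Cauchy--Schwarz, $2\xi_th_t\le\xi_t^2+h_t^2$ and $\eta^2\le1/2$, we have
\[
\|u_{t-1}\|_2^2\le\|u_t\|_2^2-2\avg\big(\xi_t(\xi_t-h_t)\big)+\eta^2\avg(\xi_t^2)
\le\|u_t\|_2^2-\tfrac12\avg(\xi_t^2)+\avg(h_t^2).
\]
Hence $\|u_t\|_2\le\sigma$ for all $t$, and $\sum_t\avg(\xi_t^2)\le2\sigma^2$.

Whether step $t$ is completed is determined by the past.
Put $\Delta_t=\xi_t(\omega_t)-\E[\xi_t(\omega_t)\mid\past]$ if it is, and $\Delta_t=0$ otherwise.
In the first case, \eqref{eq:walk} gives $\E[\xi_t(\omega_t)\mid\past]=\ip{w_{t-1}}{u_{t-1}-u_t}$, and so
\[
\Delta_t=\ip{u_t}{w_t}-\ip{u_{t-1}}{w_{t-1}}+h_t(\omega_t).
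\]
If $T$ steps are completed, then $\sum_t\Delta_t$ telescopes to the quantity in the lemma.
The probabilities in \eqref{eq:walk} are at most $2/B$, so $\sum_t\E[\Delta_t^2\mid\past]\le4\sigma^2$.
Also $|\Delta_t|\le2(\eta\sigma+H)$.
Fact~\ref{fact:freedman} gives the first statement.

For the second, apply the first to each pair $(t,\omega)$ with $T=t-1$, $u=\phi_t(\omega)$ and $H=0$, and note that $5\eta\sqrt\Lambda=1$.
\end{proof}

\subsection{Filling the Slots}

Let $G_1,\dots,G_J$ be fixed subsets of a finite set $Z$, revealed one at a time, each of size at least $K$.
Let $y_j(e)$ be the load that $G_1,\dots,G_j$ put on $e$, and define
\[
a_j(e)=\frac{\one_{G_j}(e)}{|G_j|\,(1-y_{j-1}(e))},\qquad \mu_j(F)=\max\{a_j(F),1/2\}\quad(F\subseteq Z).
\]
The \emph{filling process} starts with the free set $F_0=Z$.
At step $j$ it picks at most one element, choosing each $e\in F_{j-1}$ with probability $a_j(e)/\mu_j(F_{j-1})$.
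Deleting the picked element, if there is one, gives $F_j$.

\begin{lemma}\label{lem:fill}
Suppose that $K\ge3$ and $y_J(e)\le1/10$ for all $e$.
For each fixed $u\in[0,1]^Z$ with $U=u(Z)$, with probability at least $1-2e^{-\Lambda}$,
\[
u(F_J)\le U-\ip u{y_J}+3U/K+\sqrt{2U\Lambda}+\Lambda .
\]
\end{lemma}

The assumptions of the lemma, which we keep for the rest of this subsection, give
\begin{equation}\label{eq:a}
\sum_ja_j(e)\le\frac19,\qquad\|a_j\|_1\le\frac{10}9,\qquad\|a_j\|_\infty\le\frac{10}{9K}.
\end{equation}
We first show that the choices of the process have small total influence on any linear function of the free set.
We then use this to estimate the probability that an element stays free.

\begin{claim}\label{claim:influence}
Fix $T\le J$ and a vector $u\ge0$, and let $\Delta_1,\dots,\Delta_T$ be the differences of the Doob martingale of $u(F_T)$.
Then $|\Delta_j|\le\|u\|_\infty$ and $\sum_j\E[\,|\Delta_j|\mid\past]\le\|u\|_1$.
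Consequently, for all $u,u'\ge0$,
\[
\big|\Cov\big(u(F_T),u'(F_T)\big)\big|\le\|u\|_1\|u'\|_\infty .
\]
\end{claim}
\begin{proof}
The matrix $Q=4\sum_ja_ja_j^{\top}$ is symmetric and nonnegative, and by \eqref{eq:a} its row sums are at most $40/81<1/2$.
So $\psi=\sum_{r\ge0}Q^ru$ satisfies $\|\psi\|_1\le2\|u\|_1$.
For $F\subseteq Z$, let $V_j(F)$ be the expected value of $u(F_T)$ when steps $j+1,\dots,T$ are run from the free set $F$.
We show that for $e\notin F$,
\begin{equation}\label{eq:lipschitz}
0\le V_j(F\cup\{e\})-V_j(F)\le\min\{\|u\|_\infty,\psi(e)\}.
\end{equation}

Consider a step $k$ of two runs whose free sets are $F$ and $F\cup\{e\}$.
We call $e$ the extra element.
The probability of picking $e'\in F$ in the first run exceeds that in the second by
\[
a_k(e')\Big(\frac1{\mu_k(F)}-\frac1{\mu_k(F\cup\{e\})}\Big)\in\big[0,\,4a_k(e)a_k(e')\big].
\]
Picking nothing is also at least as likely in the first run.
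We can therefore couple the runs so that they act alike unless the second picks $e$.
If it does, then either the first picks nothing and the runs merge, or the first picks some $e'$, which becomes the new extra element.
Thus the runs always differ in at most one element, and at step $k$ this element changes from $e$ to $e'$ with conditional probability at most $4a_k(e)a_k(e')$.
Summing over all sequences of changes and their times, the probability that the extra element starts as $e$ and ends as $e'$ is at most $\sum_rQ^r(e,e')$.
This proves \eqref{eq:lipschitz}.

Let $\Gamma_j=V_j(F_{j-1})-V_j(F_j)$, so that $\Delta_j=\E[\Gamma_j\mid\past]-\Gamma_j$.
By \eqref{eq:lipschitz}, we have $0\le\Gamma_j\le\|u\|_\infty$ and $\E[\Gamma_j\mid\past]\le2\ip{a_j}\psi$.
Hence $|\Delta_j|\le\|u\|_\infty$, and
\[
\sum_j\E[\,|\Delta_j|\mid\past]\le4\sum_j\ip{a_j}\psi\le\tfrac49\|\psi\|_1\le\|u\|_1 .
\]
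The covariance equals $\sum_j\E[\Delta_j\Delta'_j]$, where the $\Delta'_j$ are the differences for $u'$.
This gives the last statement.
\end{proof}

\begin{claim}\label{claim:marginal}
Let $\delta=3/K$.
For all $j$ and $e$, we have $\Pr[e\in F_j]\le(1+\delta)(1-y_j(e))$.
\end{claim}
\begin{proof}
We use strong induction on $j$; the case $j=0$ is trivial.
Let $A=a_j(F_{j-1})$ and $X=A-\E A$.
The induction hypothesis gives $\E A\le1+\delta$.
Since $1+X+X^2/2\ge1/2$, we have
\[
\mu_j(F_{j-1})\le1+\delta+X+X^2/2 .
\]
Claim~\ref{claim:influence} and \eqref{eq:a} give $\E[X\cdot\one_{F_{j-1}}(e)]\le10/(9K)$ and $\E[X^2]\le100/(81K)$.
Also $\Pr[e\in F_{j-1}]\ge1-2\sum_ka_k(e)\ge7/9$.
Therefore
\[
\E[\mu_j(F_{j-1})\mid e\in F_{j-1}]\le1+\delta+\frac97\Big(\frac{10}{9K}+\frac{50}{81K}\Big)\le1+2\delta .
\]
By Jensen's inequality, given that $e\in F_{j-1}$, step $j$ picks $e$ with probability at least $a_j(e)/(1+2\delta)\ge(1-2\delta)a_j(e)$.
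Since $1-y_j(e)=(1-y_{j-1}(e))(1-a_j(e))$, it follows that
\[
\frac{\Pr[e\in F_j]}{1-y_j(e)}\le\frac{\Pr[e\in F_{j-1}]}{1-y_{j-1}(e)}\cdot\Big(1+2\delta\cdot\frac{\one_{G_j}(e)}{|G_j|\,(1-y_j(e))}\Big).
\]
The same inequality holds at all earlier steps.
The fractions in the last factor sum to at most $1/9$ over all steps.
So the left side is at most $\exp(2\delta/9)\le1+\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fill}]
Claim~\ref{claim:marginal} gives $\E[u(F_J)]\le U-\ip u{y_J}+3U/K$.
By Claim~\ref{claim:influence}, Fact~\ref{fact:freedman} applies to the Doob martingale with $a=1$ and $v=U$.
\end{proof}

\subsection{The Complete Procedure}

Algorithm~\ref{alg:blind} combines the three steps.
It builds every menu on $R$, including the chores already taken in this phase.
As a result, the menus are deterministic, and the sequence of slots does not depend on the random choices of the filling process.

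\begin{algorithm}[htbp]
\caption{Blind-Reduction$(R,b)$}\label{alg:blind}
Start a balancing walk and a filling process, with all chores of $R$ free and all loads zero\;
\For{$t=1,\dots,\ell$}{
  Let $i$ be the next agent, and abort if $\bins_i(R)>b$\;
  Build her menu on $R$ by Lemma~\ref{lem:menu}, with data $D_t,W_t,f_{t,\omega},s_{t,\omega},v_{t,\omega}$\;
  Choose $\omega_t$ by a step of the walk with $\phi_t(\omega)=f_{t,\omega}-\one_{R\setminus D_t}/B$, and abort if the walk does\;
  \ForEach{slot $G$ of pattern $\omega_t$}{
    Replace each dummy of $G$ by a new free dummy\;
    Do the same for each chore of $G$ whose load would exceed $1/10$ after adding $1/|G|$\;
    Run a step of the filling process on $G$, and if it picks a chore, give it to agent $i$\;
  }
}
\KwOut{The set $R'$ of chores that are still free.}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Each agent gets at most one chore for each slot of a pattern, so her cost is at most $1$.
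Since $R$ is $b$-valid, only the walk can abort.
By Lemma~\ref{lem:menu}(i), the maps $\phi_t$ meet the requirements of Lemma~\ref{lem:walk}.
Until the last paragraph of the proof, each failure probability refers to the event that the walk does not abort and the inequality in question fails.

Let $U=u(R)$, and let $Y=\sum_tv_{t,\omega_t}$ be the load of the chosen patterns before any replacement.
For $e\in R$, put $I_e=\{t:e\in D_t\}$.
Then
\[
Y(e)=w_\ell(e)+\frac{\ell-|I_e|}B+\sum_{t\in I_e}s_{t,\omega_t}.
\]

\emph{A lower bound on $Y(e)$.}
Let $\zeta=\sum_{t\in I_e}1/(BW_t)$.
By Lemma~\ref{lem:menu}(ii),
\[
\sum_{t\in I_e}\avg(s_{t,\omega})\ge\frac{|I_e|}B+\frac{K\zeta}2
\qquad\text{and}\qquad
\sum_{t\in I_e}\avg(s_{t,\omega}^2)\le5\zeta .
\]
Apply Lemma~\ref{lem:walk} with the zero vector and $H=1/K$, taking $h_t$ to be $s_{t,\omega}$ minus its average for $t\in I_e$, and zero otherwise.
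The deviation it allows is at most
\[
5\sqrt{5\zeta\Lambda}+2\Lambda/K\le K\zeta/2+65\Lambda/K,
\]
by the AM--GM inequality.
The surplus absorbs the term $K\zeta/2$.
So, with failure probability at most $2e^{-\Lambda}$,
\begin{equation}\label{eq:lowload}
Y(e)\ge\ell/B+w_\ell(e)-65\eps .
\end{equation}

\emph{An upper bound on $Y(e)$.}
The averages of $v_{t,\omega}(e)$ sum over $t$ to at most $5\ell/B\le1/20$.
Apply Lemma~\ref{lem:walk} with the zero vector and $H=1/\sqrt{K\Lambda}$, taking $h_t$ to be $v_{t,\omega}(e)$ minus its average.
Here $\sigma^2\le H/20$ and $H\Lambda\le\sqrt\eps$.
So, with failure probability at most $2e^{-\Lambda}$,
\begin{equation}\label{eq:highload}
Y(e)\le1/20+2\eps^{1/4}+2\eps^{1/2}\le1/10 .
\end{equation}

\emph{The load after replacement.}
Call $e$ bad if \eqref{eq:lowload} or \eqref{eq:highload} fails.
By Markov's inequality, the bad chores have total $u$-value at most $\eps U/b$, with failure probability at most $4e^{-\Lambda}b/\eps\le4b^2e^{-\Lambda}$.
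By Lemma~\ref{lem:walk} and $\|u\|_2^2\le U$, we also have $\ip u{w_\ell}\ge-5\sqrt{U\Lambda}$, with failure probability at most $2e^{-\Lambda}$.

Let $y$ be the load of the slots actually passed to the filling process.
A chore that is not bad is never replaced, so $y(e)=Y(e)$.
For a bad chore, $y(e)\ge0$, while the right side of \eqref{eq:lowload} is at most $1+\ell\le b$.
Hence
\[
\ip uy\ge(\ell/B-65\eps)U+\ip u{w_\ell}-b\cdot\frac{\eps U}b\ge(\ell/B-66\eps)U-5\sqrt{U\Lambda}.
\]

\emph{The remaining chores.}
Condition on $\omega_1,\dots,\omega_\ell$, which fixes all the slots.
Every chore has load at most $1/10$, and every dummy has load at most $1/K\le1/10$.
Extend $u$ by zero to the dummies.
By Lemma~\ref{lem:fill}, with failure probability at most $2e^{-\Lambda}$,
\[
u(R')\le(1-\ell/B+69\eps)U+7\sqrt{U\Lambda}+\Lambda .
\]
We have $\ell/B\ge(\ell/b)(1-810\eps)\ge\ell/b-8.1\eps$.
By \eqref{eq:params}, we also have $\sqrt{U\Lambda}\le(\eps U+K)/2$ and $\Lambda\le K$.
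Thus $u(R')\le\theta U+5K$.
Including the probability of an abort, the total failure probability is at most $(2\ell B+4b^2+4)e^{-\Lambda}\le5b^2e^{-\Lambda}$.
\end{proof}

\paragraph{Running Time.}
A menu has $O(b)$ patterns.
Each pattern has $O(m+b)$ slots, and each slot has size $O(b^2)$.
All loads and all coordinates of the walk are signed sums of polynomially many unit fractions with denominators $O(b^2)$.
Hence all probabilities are rationals of polynomial length.
Together with Fact~\ref{fact:KK} and Observation~\ref{obs:capacity}, this shows that Algorithm~\ref{alg:main} runs in polynomial time for rational costs.

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and $e^{-n}\le p\le1/n$.
If an online algorithm returns an $\alpha$-AMMS allocation with probability at least $1-p$ on every additive instance with $n$ agents and $2n$ chores, then $\alpha\ge\frac1{16}\sqrt{n\ln(1/p)}$.
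\end{theorem}

Like the lower bounds of~\cite{CHKMS,LLMW}, the proof needs only binary functions, up to scaling.
It relies on a standard tail estimate, which we prove for completeness.

\begin{lemma}\label{lem:tail}
Let $d$ be sufficiently large, $e^{-d}\le p\le1/d$, and $x=\lfloor\frac18\sqrt{d\ln(1/p)}\rfloor$.
Let $R_0$ be a fixed $d$-subset of a set of size $2d$, and let $S$ be a uniformly random $d$-subset.
Then $\Pr[\,|S\cap R_0|\ge\lceil d/2\rceil+x\,]>p$.
\end{lemma}
\begin{proof}
Let $q_j=\Pr[|S\cap R_0|=j]=\binom dj^2/\binom{2d}d$ and $j_0=\lceil d/2\rceil$.
Stirling's formula gives $q_{j_0}=\Omega(d^{-1/2})=\Omega(p^{1/2})$.
For $j=j_0+k$ with $0\le k<x\le d/8$, we have $d-j\ge d/4$, and so
\[
\frac{q_j}{q_{j+1}}=\Big(1+\frac{2j+1-d}{d-j}\Big)^2\le\exp\Big(\frac{16(k+1)}d\Big).
\]
Thus $q_{j_0+x}\ge q_{j_0}\exp(-16x^2/d)\ge q_{j_0}\,p^{1/4}=\Omega(p^{3/4})$, which exceeds $p$ for large $d$.
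\end{proof}

For $d\le n$, we define a random instance $\mathcal I_d$ with $2d$ chores.
The first $\lfloor d/2\rfloor$ agents are \emph{early}, and every chore costs them $1/2$.
The other agents are \emph{late}, and their common cost function is $\one_S$ for a uniformly random $d$-subset $S$.
Every agent has $\MMS_i(M,d)=1$.

Let $R$ be the set left after the early agents.
By a fixed rule, choose a $d$-set $R_0$ that is contained in $R$ if $|R|\ge d$, and contains $R$ otherwise.
The early agents reveal nothing about $S$, so $R_0$ is independent of $S$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the algorithm on $\mathcal I_n$.
By Lemma~\ref{lem:tail}, with positive probability the allocation is $\alpha$-AMMS and $|S\cap R_0|\ge\lceil n/2\rceil+x$.
Consider such an outcome.
If the exceptional agent is early, then $|R_0\setminus R|\le2(\alpha-1)$ and $|S\cap R|\le\lceil n/2\rceil$.
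If she is late, then $R_0\subseteq R$ and $|S\cap R|\le\lceil n/2\rceil+\alpha-1$.
In both cases $x\le2(\alpha-1)$, and the bound follows.
\end{proof}

Every realization of $\mathcal I_n$ has an MMS allocation, in which each agent gets one chore from $S$ and one from outside $S$.
The loss is therefore entirely due to not knowing the later agents.
Taking $p=e^{-n}$ shows that deterministic algorithms need $\alpha\ge n/16$, in line with~\cite{LLMW}.

\section{\texorpdfstring{$1$-out-of-$d$}{1-out-of-d} MMS for All Online Agents}\label{sec:ordinal}

\begin{theorem}\label{thm:ordinal}
For large $n$, let $d^*$ be the largest $d\le n$ such that some online algorithm returns a $1$-out-of-$d$ MMS allocation with probability at least $1-1/n$ on every additive instance with $n$ agents.
Then $n-d^*=\Theta(\sqrt{n\log n})$.
\end{theorem}
\begin{proof}
Let $p=1/n$ and $d=n-\lceil C_2\sqrt{n\ln n}\,\rceil$ for a large constant $C_2$.
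Normalize the costs by Observation~\ref{obs:capacity} with this $d$, and run the loop of Algorithm~\ref{alg:main} from $b=b_0(d)$.
As in \eqref{eq:gap}, we have
\[
b-n'\le b_0(d)-n+O(\sqrt{n\Lambda})\le-\sqrt n
\]
throughout.
So, except with probability $1/(2n)$, the loop ends with a $b$-valid set $R$, where $b<C_0\Lambda=O(\log n)$, and with $n'\ge\sqrt n$ agents still to come.

Each of these agents other than agent $n$ packs this set $R$ into $b$ bins, some possibly empty.
She chooses one uniformly at random and takes its unallocated chores.
(If \Pack\ needs more than $b$ bins, she takes nothing.)
Agent $n$ takes the rest.
When $R$ is $b$-valid, the expected cost of agent $n$ is at most $b(1-1/b)^{\sqrt n-1}\le1/(2n)$.
By Markov's inequality, her cost exceeds $1$ with probability at most $1/(2n)$.
This shows that $n-d^*=O(\sqrt{n\log n})$.

For the other direction, put $d=d^*$, which is at least $n/2$ by the first part.
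Run the corresponding algorithm on $\mathcal I_d$.
In a $1$-out-of-$d$ MMS allocation, each early agent takes at most two chores, so $R_0\subseteq R$.
Each late agent takes at most one chore of $S$, so $|S\cap R_0|\le n-\lfloor d/2\rfloor$.
Lemma~\ref{lem:tail} with $p=1/n$ now gives $n-d\ge\lfloor\frac18\sqrt{d\ln n}\rfloor$.
\end{proof}

\section{Conclusion}

We have shown that the reductions behind AMMS allocations can be carried out without consulting the agents who remain.
For additive costs fixed in advance and $e^{-n}\le p\le1/n$, the exceptional agent then bears $\Theta(\sqrt{n\log(1/p)})$ times her MMS in the worst case, when failure is allowed with probability $p$.

Our bounds do not determine the best ratio for constant $p$ or in expectation, and we ask whether $O(\sqrt n)$ is possible there.
The lower bound hides the ranking of the late agents, so it leaves open how much can be gained when all agents share a ranking that is known in advance.
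It would also be interesting to find a blind reduction for goods.

\end{document}
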